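# OPTIMAL DEVIATION PROBABILITIES IN NONLINEAR BIFURCATING AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax probability of missing, by more than $\delta$, the value at a point of an autoregressive function of a bifurcating process. The two functions are Hölder near that point and grow at most linearly, with slopes $\gamma_0,\gamma_1>0$ such that $\gamma_0\gamma_1<1$. For a regular noise with tails of type $e^{-|z|^\alpha}$, and for $\delta$ polynomially small in the sample size, we determine the logarithm of this probability up to constants. It has the order known for independent data, at all these accuracies, if and only if $2(\gamma_0\gamma_1)^{\alpha/2}\le1$. Beyond this threshold a rare displacement of the first ancestors limits every estimator, and we compute the resulting speeds. Exact logarithmic equivalents are obtained in this new regime for Gaussian noise with equal slopes and variances, and also for a class of noises with polynomial tails.

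## 1. Introduction

### 1.1. Nonlinear BAR processes

Cowan and Staudte [12] proposed bifurcating autoregressive (BAR) processes as a model for cell lineages. Guyon [15] allowed the two daughters of a cell to inherit differently. We work with the nonlinear version (NBAR) of Bitseki Penda and Olivier [6, 7].

Individuals are labelled by positive integers, and $2k+\iota$ is the daughter of type $\iota\in\{0,1\}$ of $k$. Put $\mathbb G_m=\{2^m,\dots,2^{m+1}-1\}$ and $\mathbb T_n=\bigcup_{m\le n}\mathbb G_m$, and let $r_k$ be the generation of $k$. The lineage of $u\in\mathbb G_n$ is written $1=u_0,u_1,\dots,u_n=u$.

**Definition 1.** Let $f=(f_0,f_1)$ be a pair of measurable functions, $G$ a centred density on $\mathbb R^2$ and $\mu$ a probability on $\mathbb R$. The associated NBAR process is given by $X_1\sim\mu$ and
$$X_{2k+\iota}=f_\iota(X_k)+\varepsilon_{2k+\iota},\qquad k\ge1,\ \iota\in\{0,1\},$$
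where the pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$ have density $G$ and are independent of each other and of $X_1$.

We write $\mathbb P_f$ for its law, $\mathcal F_m=\sigma(X_k,k\in\mathbb T_m)$ and $\varepsilon_1=X_1$.

### 1.2. Estimation of the autoregressive functions

One observes $(X_k)_{k\in\mathbb T_{n+1}}$ and estimates $f_\iota(x)$, for a given type $\iota$ and point $x$. Up to a truncation of its denominator, the estimator of [6, 7] is of Nadaraya–Watson type:
$$\widehat f_{\iota,n}(x)=\frac{\sum_{k\in\mathbb T_n}K\big((x-X_k)/h\big)X_{2k+\iota}}{\sum_{k\in\mathbb T_n}K\big((x-X_k)/h\big)},\qquad \tfrac00=0. \tag{1}$$
Its rate of convergence is studied in [6] for $\beta$-Hölder functions such that $|f_\iota(y)|\le\gamma|y|+\ell$, with $\gamma<1/2$. A moderate deviation principle is stated in [7] for bounded functions. Both papers require a random lineage to be ergodic at a rate smaller than $1/2$, and both find the behaviour of an independent sample.

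Deviation bounds for unbounded Lipschitz functions follow from the transportation inequalities of Bitseki Penda, Escobar-Bach and Guillin [3]. As observed in [7, Remark 8], they do not give optimal speeds. Further deviation results for bifurcating Markov chains can be found in [1, 2, 4, 5].

### 1.3. Objective

Boundedness excludes the original linear model. We ask what confidence can be reached without it, by any estimator.

**Definition 2.** The minimax deviation probability over a class $\mathcal C$ of pairs $f$ is
$$\mathcal R_n(\delta)=\inf_{\widehat f}\ \sup_{f\in\mathcal C}\ \mathbb P_f\big(|\widehat f-f_\iota(x)|>\delta\big).$$
The infimum runs over all measurable functions of $(X_k)_{k\in\mathbb T_{n+1}}$. They may depend on $G$, $\mu$, $\mathcal C$ and $\delta$.

In regular regression with $N$ independent observations, $-\log$ of this probability is of order $N\delta^{2+1/\beta}$. See Korostelev [17] for this criterion, and Ma, Verchand and Samworth [18] for a recent account.

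We show that on the tree this benchmark can be out of reach. If the first individuals are sent far away, most of their descendants have not come back to $x$ at time $n$, and the data say little about $f_\iota(x)$. Theorem 6 states that, up to constants, this is the only additional obstruction, and it gives a formula for its effect. To our knowledge, no lower bound valid for all estimators was available in this model at the scale of moderate or large deviations.

Displacing early generations is a known mechanism for deviations of branching random walks and branching Brownian motion: see Chen and He [11], Öz [19], and Zhang and Zhu [22]. Theorem 8 is also akin to entropic repulsion for Gaussian fields [8, 14, 20]. The particular difficulty here is that each lineage forgets the displacement at its own rate. When $\gamma_0\ne\gamma_1$, the answer beyond the threshold is decided by an exponentially small fraction of the lineages.

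## 2. Optimal deviation probabilities

### 2.1. Model constraints

Fix $\beta,L,\ell>0$ and a compact interval $\mathcal D$ containing $x$ in its interior. Let $d$ be the largest integer strictly smaller than $\beta$. The Hölder norm of a function on $\mathcal D$ is the sum of its supremum norm and of the $(\beta-d)$-Hölder constant of its $d$-th derivative. From now on, $\mathcal C$ is the class of pairs of measurable functions which have Hölder norm at most $L$ on $\mathcal D$ and satisfy
$$|f_0(y)|\le\gamma_0|y|+\ell,\qquad |f_1(y)|\le\gamma_1|y|+\ell,\qquad y\in\mathbb R .$$

**Assumption 3.** We have $0<\gamma_0\le\gamma_1$ and $\bar\gamma:=\sqrt{\gamma_0\gamma_1}<1$.

The ordering is only a convention, and $\gamma_1$ may exceed $1$. The next condition is the usual one for lower bounds in regression [21].

**Assumption 4.** For some $C$ and all $|s|\le1$, $\ \int G(z)\log\frac{G(z)}{G(z+s)}\,dz\le C|s|^2$.

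**Assumption 5.** For some $\alpha,C>0$ and all $z\in\mathbb R^2$, $t>0$,
$$C^{-1}e^{-C|z|^\alpha}\le G(z)\le Ce^{-|z|^\alpha/C},\qquad \mu(|y|>t)\le Ce^{-t^\alpha/C}.$$

The conditions on $G$ hold for nondegenerate Gaussian densities with $\alpha=2$, and for $G(z)\propto\exp(-(1+|z|^2)^{\alpha/2})$ with any $\alpha>0$.

Let $\pi_u$ be the product of the slopes along the lineage of $u$, that is, $\pi_1=1$ and $\pi_{2k+\iota}=\gamma_\iota\pi_k$. Put
$$N_n(t)=\sum_{u\in\mathbb G_n}e^{-t\pi_u^\alpha}.$$
One can read $N_n(t)$ as the sample size that remains after a displacement of size $t^{1/\alpha}$, whose logarithmic cost is of order $t$. For $a>0$, let $\Psi_n(a)$ be the unique solution $t>0$ of
$$t=a\,N_n(t). \tag{2}$$

### 2.2. Main results

The upper bounds are attained by one estimator $\widetilde f_n$, constructed in Section 3.1. It depends on $\beta$, $L$, $\mathcal D$, $x$ and a bound on the noise variance. It does not depend on $\delta$, $\alpha$, $\gamma_0$, $\gamma_1$ or $\ell$.

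**Theorem 6.** *Work under Assumptions 3, 4 and 5. Let $\kappa>0$; if $2\bar\gamma^\alpha<1$, the value $\kappa=0$ is also allowed. There are $c,C,\delta_0>0$ such that, for all $n\ge1$ and $0<\delta\le\delta_02^{-\kappa n}$,*
$$c\,e^{-C\Psi_n(\delta^{2+1/\beta})}\le\mathcal R_n(\delta)\le\sup_{f\in\mathcal C}\mathbb P_f\big(|\widetilde f_n-f_\iota(x)|>\delta\big)\le C\,e^{-c\Psi_n(\delta^{2+1/\beta})}.$$
*Moreover:*

*(i) The lower bound holds for all $\delta\le\delta_0$, and it is local. Let $f$ be any pair for which $|f_0(y)|-\gamma_0|y|$ and $|f_1(y)|-\gamma_1|y|$ are bounded. Then the bound remains true, with constants depending on $f$, when $\mathcal C$ is replaced by $\{f,f'\}$, where $f'$ is the perturbation (7) of $f$ near $x$.*

*(ii) Suppose $\alpha\ge1$ and $\beta\le1$. Let $K\ge0$ be bounded, compactly supported and bounded away from zero near $0$. Then the estimator (1), with $h=c'\delta^{1/\beta}$ and $c'$ small enough, also satisfies the upper bound.*

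By (i), the obstruction is already present around a linear BAR process with slopes $\pm\gamma_0,\pm\gamma_1$.

To solve (2), introduce for $p\in[0,1]$
$$H(p)=-p\log_2p-(1-p)\log_2(1-p),\qquad \chi(p)=-(1-p)\log_2\gamma_0-p\log_2\gamma_1 .$$
These are the entropy and the contraction rate of lineages with a proportion $p$ of type $1$. We write $\asymp$ for equality up to positive constants, for large $n$.

**Corollary 7.** *Under Assumptions 3, 4 and 5, let $\delta_n^{2+1/\beta}\asymp2^{-\eta n}$ with $0<\eta<1$, and put $\eta_c=\log_2(2\bar\gamma^\alpha)$. Then*
$$-\log\mathcal R_n(\delta_n)\asymp\begin{cases}2^{(1-\eta)n}&\text{if }\eta\ge\eta_c,\\[2pt] n\,\bar\gamma^{-\alpha n}&\text{if }\eta<\eta_c\text{ and }\gamma_0=\gamma_1,\\[2pt] n^{-1/(2+2b)}\,2^{\alpha\chi(p)n}&\text{if }\eta<\eta_c\text{ and }\gamma_0<\gamma_1.\end{cases}$$
*In the last case, $p$ is the unique solution in $(0,1/2)$ of $H(p)-\alpha\chi(p)=\eta$, and*
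$$b=\frac{\log((1-p)/p)}{\alpha\log(\gamma_1/\gamma_0)}.$$
*In particular, the order $2^n\delta_n^{2+1/\beta}$ of independent data is attained for every $\eta\in(0,1)$ if and only if $2\bar\gamma^\alpha\le1$.*

For Gaussian noise the condition reads $\gamma_0\gamma_1\le1/2$. It holds for the slopes $(0.1,4)$ and fails for $(0.75,0.75)$. It differs from the threshold $\gamma_0+\gamma_1=\sqrt2$ that appears, for Lipschitz constants $\gamma_0,\gamma_1$, in the concentration of empirical means [3].

In two cases we obtain exact constants. In both statements, $\mu$ has compact support, $\delta_n\le\delta_0$ for a small enough constant $\delta_0$, and
$$\delta_n^{2+1/\beta}=2^{-\eta n+o(n)}. \tag{3}$$
The value $\eta=0$ covers a fixed accuracy.

**Theorem 8** (Gaussian noise). *Let $\gamma_0=\gamma_1=\gamma\in(2^{-1/2},1)$. Let $G$ be Gaussian, with equal variances $\sigma^2>0$ and correlation $\varrho\in(-1,1)$. If (3) holds with $0\le\eta<\log_2(2\gamma^2)$, then*
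$$\lim_{n\to\infty}\frac{\gamma^{2n}}{n}\log\mathcal R_n(\delta_n)=-\frac{2\gamma^2-1}{(1+|\varrho|)(1-\gamma^2)}\,\log\big(2^{1-\eta}\gamma^2\big).$$

**Theorem 9** (Polynomial tails). *Work under Assumptions 3 and 4. Suppose that $G(z_0,z_1)(1+|z_0|)^\lambda(1+|z_1|)^\lambda$ is bounded away from $0$ and $\infty$, for some $\lambda>3$. If (3) holds with $0\le\eta<1$, then*
$$\lim_{n\to\infty}\frac1n\log_2\mathcal R_n(\delta_n)=-2(\lambda-1)\min_{0<q\le\lambda}\frac{\log_2(\gamma_0^{-q}+\gamma_1^{-q})-\eta}{q}.$$

**Remark 10.** (a) Both limits are attained by $\widetilde f_n$. They show that no estimator satisfies a nontrivial moderate deviation upper bound, uniformly over $\mathcal C$, at a speed of larger order than $n\gamma^{-2n}$ in the first case, or $n$ in the second.

(b) For uniformly bounded functions and either of these noises, conditioning on $\mathcal F_{n-1}$ in Lemma 11 gives instead the bound $Cn\exp(-c2^n\delta_n^{2+1/\beta})$. Thus the boundedness assumed in [7] changes the answer.

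(c) The lower bounds concern a deterministic accuracy, and do not apply to confidence intervals of random length. We do not treat $\gamma_0\gamma_1\ge1$. When $2\bar\gamma^\alpha\ge1$, we do not claim the upper bound of Theorem 6 for $\kappa=0$.

## 3. Proofs

### 3.1. Preliminaries

The constants $c,C>0$ may change from line to line. They never depend on $n$ or $\delta$, and in upper bounds they are uniform over $f\in\mathcal C$. For $f\in\mathcal C$ and $u\in\mathbb G_n$, iteration gives
$$|X_u|\le\sum_{i=0}^n\frac{\pi_u}{\pi_{u_i}}\big(\ell+|\varepsilon_{u_i}|\big). \tag{4}$$

We shall use the following properties, in which $0<\theta\le1$:
$$\begin{gathered}\theta\Psi_n(a)\le\Psi_n(\theta a)\le\Psi_n(a),\qquad \Psi_{n+1}(a)\le2\gamma_0^{-\alpha}\Psi_n(a),\\ \min\{a2^n/(2e),\ \bar\gamma^{-\alpha n}\}\le\Psi_n(a)\le a2^n .\end{gathered} \tag{5}$$
The first holds because $N_n$ decreases, and the second because $N_{n+1}(t)\le2N_n(\gamma_0^\alpha t)$. For the third, exchanging the two types maps $\pi_u$ to $\bar\gamma^{2n}/\pi_u$. Hence at least half of the $u\in\mathbb G_n$ satisfy $\pi_u\le\bar\gamma^n$, and $N_n(t)\ge2^n/(2e)$ for $t\le\bar\gamma^{-\alpha n}$.

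*The estimator.* We combine truncated means, as in [10], with the intersection of confidence intervals used in [13, 18]. Put $Z_n(I)=\#\{k\in\mathbb G_n:X_k\in I\}$. For an integer $j\ge0$, let $h=2^{-j/\beta}$ and
$$I_l=[x+2lh,\ x+(2l+1)h],\qquad 0\le l\le d.$$
These intervals lie in $\mathcal D$ once $j\ge j_0$. Let $Z=\min_lZ_n(I_l)$.

For $1\le i\le Z$, select for each $l$ the $i$-th smallest $k\in\mathbb G_n$ with $X_k\in I_l$. Let $Y_i$ be the value at $x$ of the polynomial of degree at most $d$ through the $d+1$ selected points $(X_k,X_{2k+\iota})$. Define the interval
$$B_j=\frac1Z\sum_{i=1}^ZY_i\mathbf 1_{\{|Y_i|\le2^j\}}+\big[-C_02^{-j},\,C_02^{-j}\big],$$
with $0/0=0$. The estimator $\widetilde f_n$ is the midpoint of the last nonempty set among $\bigcap_{i=j_0}^jB_i$, $j_0\le j\le n$. It is $0$ if $n<j_0$.

Its performance is controlled by the nonincreasing function
$$\Phi_n(a)=\sup\big\{\mathbb E_f\,e^{-\tau Z_n(I)}:\ f\in\mathcal C,\ I\subset\mathcal D\text{ an interval},\ 0<\tau\le1,\ \tau|I|\ge a\big\}.$$

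**Lemma 11** (Reduction to the design). *If the noise has finite variance, one can choose $C_0\ge1$ and $c_0\in(0,1]$ such that, for $j_0\le j\le n$,*
$$\sup_{f\in\mathcal C}\mathbb P_f\big(|\widetilde f_n-f_\iota(x)|>2C_02^{-j}\big)\le C\sum_{i=j_0}^j\Phi_n\big(c_02^{-i(2+1/\beta)}\big).$$

In particular, under (3) with $\eta<1$ and for large $n$,
$$\sup_{f\in\mathcal C}\mathbb P_f\big(|\widetilde f_n-f_\iota(x)|>\delta_n\big)\le Cn\,\Phi_n\big(c\,\delta_n^{2+1/\beta}\big). \tag{6}$$

*The perturbation.* Fix a smooth $\varphi$ supported in $[-1,1]$, with $0\le\varphi\le\varphi(0)=1$. Given a pair $f$, set
$$f'_\iota(y)=f_\iota(y)+3\delta\,\varphi\Big(\frac{y-x}{A\delta^{1/\beta}}\Big),\qquad f'_{1-\iota}=f_{1-\iota}, \tag{7}$$
and $I_\delta=[x-A\delta^{1/\beta},x+A\delta^{1/\beta}]$. Take $A$ large and then $\delta_0$ small. For $\delta\le\delta_0$ we then have $I_\delta\subset\mathcal D$ and $3\delta\le\min(1,\ell)$, and the added term has Hölder norm at most $L$. So if
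$$f_0(y)=\gamma_0y\,\mathbf 1_{\{y\notin\mathcal D\}},\qquad f_1(y)=\pm\gamma_1y\,\mathbf 1_{\{y\notin\mathcal D\}}, \tag{8}$$
both $f$ and $f'$ belong to $\mathcal C$.

**Lemma 12** (Conditional two-point bound). *Work under Assumption 4 and let $1\le m\le n$. Let $g,g'$ be the densities of $(X_k)_{k\in\mathbb T_m}$ under $\mathbb P_f,\mathbb P_{f'}$, with respect to $\mu\otimes\mathrm{Leb}$. Suppose that on a Borel set $E\subset\mathbb R^{\mathbb T_m}$,*
$$\sum_{k\in\mathbb T_n\setminus\mathbb T_{m-1}}\mathbb P_f(X_k\in I_\delta\mid\mathcal F_m)\le U .$$
*Then every estimator errs by more than $\delta$, under $f$ or under $f'$, with probability at least*
$$\tfrac14\,e^{-C\delta^2U}\int_E\min(g,g').$$

Finally, let $j(u)$ be the number of individuals of type $1$ among $u_1,\dots,u_{r_u}$.

**Lemma 13** (Typical lineages). *For every $\zeta>0$ there are $C,n_0$ with the following property. Let $n\ge n_0$ and $J\in\{0,\dots,n\}$. Put $S=\{u\in\mathbb G_n:j(u)\le J\}$ and $p=\min(J/n,1/2)$. For $v\in\mathbb T_n$, let $w_v$ be the proportion of the $u\in S$ whose lineage contains $v$. Then*
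$$2^{nH(p)}/(n+1)\le|S|\le2^{nH(p)},$$
*and at least half of the $u\in S$, called typical, satisfy for all $0\le i\le n$*
$$w_{u_i}\le C2^{-i(H(p)-\zeta)},\qquad \frac1{\pi_{u_i}}\le C2^{i(\chi(p)+\zeta)},\qquad \frac{\pi_u}{\pi_{u_i}}\le C2^{-(n-i)(\chi(p)-\zeta)}.$$

Note that $\chi(p)\ge\chi(1/2)>0$ for $p\le1/2$. The three lemmas are proved in the Appendix.

### 3.2. Proof of Theorem 6

Let $\eta=\min(\kappa,1/2)$. The core of the proof is the estimate
$$\Phi_n(a)\le Ce^{-c\Psi_n(a)},\qquad 0<a\le2^{-\eta n}. \tag{9}$$
We establish it in Steps 1 to 3 and deduce the upper bounds in Step 4. Steps 5 and 6 give the lower bound.

By (5), it is enough to show $\Phi_{n+1}(a)\le Ce^{-c\Psi}$ for large $n$, where $\Psi=\Psi_n(a)$ and $a\le2^{-\eta n}$.

**Step 1. Selection of lineages.** We claim that there are an integer $s\ge1$ and a set $S$ as in Lemma 13 such that
$$a|S|\ge e^{s/2}\Psi/5, \tag{10}$$
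and such that, for a small fixed $\zeta<\chi(1/2)/2$, every typical $u\in S$ satisfies
$$\sum_{i=0}^nT_i^{1/\alpha}\le Cs^{1/\alpha},\qquad\text{where } T_i=\Psi\,w_{u_i}\Big(\frac{\pi_u}{\pi_{u_i}}\Big)^\alpha. \tag{11}$$

Suppose first that $\eta>0$. Let $S_s=\{u\in\mathbb G_n:\Psi\pi_u^\alpha\le s\}$. By (2),
$$\Psi\le a\sum_{s\ge1}e^{1-s}|S_s|.$$
Since $\sum_{s\ge1}e^{1-s/2}<5$, some $S=S_s$ satisfies (10). It has the required form, because $\pi_u$ is a nondecreasing function of $j(u)$. Take $(1+\alpha)\zeta\le\eta/4$ and write $D=H(p)-\alpha\chi(p)$.

If $D\ge\eta/2$, we use $\Psi\pi_u^\alpha\le s$:
$$T_i\le s\,w_{u_i}\pi_{u_i}^{-\alpha}\le Cs\,2^{-i(D-(1+\alpha)\zeta)}\le Cs\,2^{-i\eta/4}.$$
If $D<\eta/2$, we use instead $\Psi\le5a|S|\le5\cdot2^{n(H(p)-\eta)}$:
$$T_i\le C\,2^{-n\eta+(n-i)D+(1+\alpha)\zeta n}\le C2^{-n\eta/4}.$$
In both cases (11) follows.

Suppose now that $\eta=0$, so that $\alpha\chi(1/2)>1$. Take $S=\mathbb G_n$ and $s=1$. Since $\Psi\le a2^n\le2^n$, (10) holds. Since $w_{u_i}=2^{-i}$, we have $T_i\le C2^{-(n-i)(\alpha\chi(1/2)-1-\alpha\zeta)}$, which gives (11) for small $\zeta$.

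**Step 2. Control of the noise.** We allow each individual an amount of noise that depends on the share of $S$ which it influences. Let $\theta\in(0,1]$, to be chosen later. For $v\in\mathbb T_n$ set
$$t_v^\alpha=B\,(1+n-r_v+\theta\Psi w_v).$$
By Assumption 5, we can fix $B$, independently of $\theta$, so that
$$\mathbb P(|\varepsilon_v|>t_v)\le2^{-(n-r_v)-4}\,e^{-2\theta\Psi w_v}.$$

Let $W=\sum_{v\in\mathbb T_n}w_v\mathbf 1_{\{|\varepsilon_v|>t_v\}}$. The $\varepsilon_v$ with $v$ even are independent, and so are those with $v$ odd. The Cauchy–Schwarz inequality and the bound $e^z-1\le ze^z$ give
$$\mathbb E\,e^{\theta\Psi W}\le\prod_{v\in\mathbb T_n}\big(1+2\theta\Psi w_v2^{-(n-r_v)-4}\big)^{1/2}\le e^{\theta\Psi/8},$$
because the $w_v$ sum to $1$ in each generation. Therefore
$$\mathbb P(W>1/4)\le e^{-\theta\Psi/8}. \tag{12}$$

**Step 3. Return to the window.** On the event $\{W\le1/4\}$, at most a quarter of the lineages in $S$ contain some $v$ with $|\varepsilon_v|>t_v$. So at least $|S|/4$ typical lineages contain none. For these, (4), Lemma 13 and (11) yield
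$$|X_u|\le C\sum_{i=0}^n\frac{\pi_u}{\pi_{u_i}}(1+n-i)^{1/\alpha}+C\theta^{1/\alpha}\sum_{i=0}^nT_i^{1/\alpha}\le C\big(1+(\theta s)^{1/\alpha}\big).$$
By the lower bound on $G$, such a $u$ satisfies, for every interval $I\subset\mathcal D$,
$$\mathbb P_f(X_{2u}\in I\mid\mathcal F_n)\ge c|I|e^{-C_1\theta s}.$$
Here $c$ and $C_1\ge1$ do not depend on $\theta$. Choose $\theta=1/(2C_1)$.

The variables $X_{2u}$ are independent given $\mathcal F_n$. If $\tau\le1$ and $\tau|I|\ge a$, we get on $\{W\le1/4\}$
$$\mathbb E_f\big[e^{-\tau Z_{n+1}(I)}\mid\mathcal F_n\big]\le\exp\big(-c\,a|S|e^{-s/2}\big)\le e^{-c\Psi},$$
by (10). Together with (12), this proves (9).

**Step 4. Upper bounds.** Take $\delta_0\le\min(1,2C_02^{-j_0})$. Let $j\ge j_0$ be minimal with $2C_02^{-j}\le\delta$. Put $a_i=c_02^{-i(2+1/\beta)}$ and $t=\Psi_n(a_j)$. Then $a_j\le2^{-\eta n}$, and $t\ge c\Psi_n(\delta^{2+1/\beta})$ by (5).

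There is nothing to prove if $t<1$. Otherwise $2^na_j\ge1$, and so $j\le n$. For $j_0\le i\le j$, the number $\Psi_n(a_i\wedge2^{-\eta n})$ is at least $t$. By (5), it is also at least
$$c\min\{4^{j-i},2^{n/2},\bar\gamma^{-\alpha n}\}\ge c(j-i).$$
Hence (9) gives $\Phi_n(a_i)\le Ce^{-c(t+j-i)}$. Summing in Lemma 11 proves the upper bound for $\widetilde f_n$.

For (ii), we may assume $K\le1$. Let $\Sigma$ be the denominator in (1), and let $M=\sum_{k\in\mathbb T_n}K((x-X_k)/h)\varepsilon_{2k+\iota}$. For small $c'$, we have $|f_\iota(X_k)-f_\iota(x)|\le\delta/2$ whenever $k$ has nonzero weight. An error larger than $\delta$ thus implies $|M|\ge\delta\Sigma/2$, including when $\Sigma=0$.

Since $\alpha\ge1$, successive conditioning gives $\mathbb E_fe^{\pm tM-C_2t^2\Sigma}\le1$ for small $t>0$. Take $t=\delta/(4C_2)$. On $\{\pm M\ge\delta\Sigma/2\}$ the exponent is at least $\delta^2\Sigma/(16C_2)$. By Cauchy–Schwarz,
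$$\mathbb P_f(\pm M\ge\delta\Sigma/2)\le\big(\mathbb E_fe^{-\delta^2\Sigma/(16C_2)}\big)^{1/2}\le\Phi_n(c\delta^2h)^{1/2},$$
and (9) concludes.

**Step 5. Descendants of a displaced individual.** Let $f$ be as in (i). Write $\mathbb P_{f,y}$ for the law of the process started from $X_1=y\neq0$. We claim that for every interval $I\subset\mathcal D$,
$$\sum_{k\in\mathbb T_n\setminus\{1\}}\mathbb P_{f,y}(X_k\in I)\le C|I|\,N_n(c|y|^\alpha). \tag{13}$$

For some $\ell'$, each of the two functions satisfies $|f_\iota(z)|\ge\gamma_\iota|z|-\ell'$. So, given $X_k$, each daughter of $k$ falls in $I$ with probability at most $C|I|e^{-c|X_k|^\alpha}$.

For $k\in\mathbb G_m$ put $A_k=\sum_{i=0}^m\pi_{k_i}^{-1}$. Iterating the lower bound on $|f_\iota|$ and dividing by $A_k$ gives
$$\frac{|y|}{A_k}\le|X_k|+V_k,\qquad V_k=\frac1{A_k}\sum_{i=1}^m\frac{\ell'+|\varepsilon_{k_i}|}{\pi_{k_i}}.$$
By Minkowski's inequality, $\|V_k\|_{L^q}\le Cq^{1/\alpha}$ for all $q\ge1$. Hence $\mathbb Ee^{cV_k^\alpha}\le C$ for small $c$, uniformly in $k$. As $(|y|/A_k)^\alpha\le2^\alpha(|X_k|^\alpha+V_k^\alpha)$, we obtain for small $c$
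$$\mathbb E_{f,y}\,e^{-c|X_k|^\alpha}\le C\exp\big(-c2^{-\alpha}|y|^\alpha A_k^{-\alpha}\big). \tag{14}$$

It remains to replace $A_k$ by $1/\pi_u$. Let $u$ be uniform in $\mathbb G_n$, and let $m\le n$ and $r>0$. If $(1-\bar\gamma)A_{u_m}\ge r$, then some $i\le m$ satisfies $1/\pi_{u_i}\ge r\bar\gamma^{n-i}$. Condition on the lineage up to the first such $i$. By symmetry, $\pi_u/\pi_{u_i}\le\bar\gamma^{n-i}$ with probability at least $1/2$, and in that case $1/\pi_u\ge r$. Thus
$$\mathbb P\big((1-\bar\gamma)A_{u_m}\ge r\big)\le2\,\mathbb P(1/\pi_u\ge r).$$
For $t>0$, the function $r\mapsto e^{-tr^{-\alpha}}$ increases from $0$. Integrating the last inequality against its derivative gives
$$\sum_{k\in\mathbb G_m}\exp\big(-t(1-\bar\gamma)^{-\alpha}A_k^{-\alpha}\big)\le2^{m-n+1}N_n(t).$$
Summing over $m$ and using (14) proves (13).

**Step 6. Lower bound.** Fix $M$ with $\mu([-M,M])>0$. We apply Lemma 12 with $m=1$ and
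$$E=\{|X_1|\le M,\ X_2,X_3\in[R,R+1]\},\qquad R^\alpha=C_3\big(1+\Psi_n(\delta^{2+1/\beta})\big).$$
For $C_3$ large, $[R,R+1]$ does not meet $\mathcal D$. Applying (13) to the two subtrees, and then (2), we may take
$$\delta^2U\le C\delta^{2+1/\beta}N_n\big(\Psi_n(\delta^{2+1/\beta})\big)=C\Psi_n(\delta^{2+1/\beta}).$$
Assumption 5 gives $\int_E\min(g,g')\ge ce^{-CR^\alpha}$. This proves the local bound in (i), and the choice (8) gives the bound on $\mathcal R_n(\delta)$. ∎

### 3.3. Proof of Corollary 7

By Theorem 6 and (5), it suffices to find the order of $\Psi=\Psi_n(2^{-\eta n})$. We have $\bar\gamma^{-\alpha n}=2^{(1-\eta_c)n}$, so the case $\eta\ge\eta_c$ follows from (5).

If $\eta<\eta_c$ and $\gamma_0=\gamma_1$, then $z=\Psi\bar\gamma^{\alpha n}$ solves $ze^z=2^{(\eta_c-\eta)n}$. Hence $z\asymp n$.

Let $\eta<\eta_c$ and $\gamma_0<\gamma_1$. On $[0,1/2]$, the function $H-\alpha\chi$ increases from a negative value to $\eta_c$, so $p$ is well defined. Put
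$$\omega=(\gamma_1/\gamma_0)^\alpha,\qquad t_0=2^{\alpha\chi(p)n},\qquad \psi(z)=z^be^{-z},$$
and let $B_n$ be binomial with parameters $n$ and $p$. Then
$$t_0\pi_u^\alpha=\omega^{j(u)-pn},\qquad \binom nj=2^{nH(p)}\,\omega^{b(j-pn)}\,\mathbb P(B_n=j).$$
Consequently, for $r>0$,
$$\frac{2^{-\eta n}N_n(rt_0)}{rt_0}=r^{-1-b}\,\mathbb E\,\psi\big(r\omega^{B_n-pn}\big).$$
The sum $\sum_{j\in\mathbb Z}\psi(z\omega^j)$ is bounded in $z>0$. Also, $\mathbb P(B_n=j)\le Cn^{-1/2}$ for all $j$, with a matching lower bound when $|j-pn|\le\sqrt n$. So the expectation is of order $n^{-1/2}$, uniformly in $r\in[1/n,1]$. The left-hand side decreases in $r$, and it therefore equals $1$ at some $r\asymp n^{-1/(2+2b)}$.

Finally, both orders found for $\eta<\eta_c$ are $o(2^{(1-\eta)n})$, the second because $\alpha\chi(p)=H(p)-\eta<1-\eta$. ∎

### 3.4. Proof of Theorem 8

Put
$$\Delta=\log(2^{1-\eta}\gamma^2),\qquad V=\frac{\sigma^2(1+|\varrho|)}{2\gamma^2-1},\qquad \sigma_m^2=\sigma^2\sum_{i=0}^{m-1}\gamma^{2i}\quad(1\le m\le\infty).$$
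The announced limit is $-\sigma_\infty^2\Delta/V$. For $\Delta'>0$ let $y_n=\sigma_\infty\sqrt{2\Delta'n}$. The integer $m$ is fixed while $n\to\infty$, and constants may depend on it.

**Step 1. The mean absolute trait.** We use a Laplace transform computation similar to that of [3]. Let $f\in\mathcal C$, and define
$$M_j=2^{-j}\sum_{k\in\mathbb G_j}|X_k|,\qquad \xi_k=|X_{2k}|+|X_{2k+1}|-\mathbb E_f\big[|X_{2k}|+|X_{2k+1}|\,\big|\,\mathcal F_{r_k}\big].$$
Given $\mathcal F_{r_k}$, the variable $\xi_k$ is a Lipschitz function of a standard Gaussian vector. Its squared Lipschitz constant is at most $\max_\pm\operatorname{Var}(\varepsilon_2\pm\varepsilon_3)=2\sigma^2(1+|\varrho|)$. Gaussian concentration [9, Theorem 5.5] gives
$$\mathbb E_f[e^{t\xi_k}\mid\mathcal F_{r_k}]\le e^{t^2\sigma^2(1+|\varrho|)}.$$

From $M_j\le\gamma M_{j-1}+\ell+\sigma+2^{-j}\sum_{k\in\mathbb G_{j-1}}\xi_k$ we deduce
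$$M_j\le C+\gamma^j\Xi_j,\qquad \Xi_j=\sum_{i=1}^j(2\gamma)^{-i}\sum_{k\in\mathbb G_{i-1}}\xi_k .$$
Since $\sum_{i\ge1}2^{i-1}(2\gamma)^{-2i}=1/(2(2\gamma^2-1))$, we have $\mathbb E_fe^{t\Xi_j}\le e^{t^2V/2}$. Therefore, for large $n$,
$$\mathbb P_f(M_{n-m}>\gamma^{-m}y_n)\le\exp\Big(-\frac{\gamma^{-2n}(y_n-C)^2}{2V}\Big). \tag{15}$$

**Step 2. The last $m$ generations.** We claim that if $|X_k|\le Y$, then for every interval $I\subset\mathcal D$,
$$\mathbb P_f(X_{2^mk}\in I\mid\mathcal F_{r_k})\ge c|I|\exp\Big(-\frac{\gamma^{2m}Y^2}{2\sigma_m^2}-CY\Big). \tag{16}$$
Set $s_i=\gamma^{2m-i}Y\sigma^2/\sigma_m^2$, $Y_0=Y$ and $Y_i=\gamma Y_{i-1}-s_i$. Then $Y_i\ge0$, $Y_m=0$, and $\sum_{i=1}^m s_i^2/\sigma^2=\gamma^{2m}Y^2/\sigma_m^2$.

If a trait has modulus at most $Y_{i-1}+1$, the conditional mean of its daughter has modulus at most $Y_i+s_i+C$. So the daughter has modulus at most $Y_i+1$ with probability at least $ce^{-(s_i+C)^2/(2\sigma^2)}$. For $i=m$, it lies in $I$ with probability at least $c|I|e^{-(s_m+C)^2/(2\sigma^2)}$. Multiplying these bounds gives (16).

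Now take $\Delta'<\Delta$. Choose $\zeta>0$ and $m$ such that
$$\Delta'':=(1+\zeta)^2\Delta'\sigma_\infty^2/\sigma_m^2<\Delta.$$
Outside the event in (15), Markov's inequality shows that a proportion at least $\zeta/(1+\zeta)$ of $\mathbb G_{n-m}$ satisfies $|X_k|\le(1+\zeta)\gamma^{-m}y_n$. If $\tau\le1$ and $\tau|I|\ge c\delta_n^{2+1/\beta}$, then (16) yields
$$\mathbb E_f\big[e^{-\tau Z_n(I)}\mid\mathcal F_{n-m}\big]\le\exp\big(-\gamma^{-2n}e^{(\Delta-\Delta'')n+o(n)}\big).$$
This is negligible compared with the bound in (15). Use (6) and let $\Delta'\uparrow\Delta$ to obtain the upper bound.

**Step 3. Lower bound.** Take $\Delta'>\Delta$. Let $f$ be given by (8), with the sign $\varsigma$ of $\varrho$ (either sign if $\varrho=0$). Put $Y=\gamma^{-n}y_n/(1-(2\gamma^2)^{-m})$ and
$$x_k^*=\varsigma^{j(k)}\gamma^{r_k}\,Y\big(1-(2\gamma^2)^{-r_k}\big).$$
Let $E$ be the set where $|X_k-x^*_k|\le1$ for all $k\in\mathbb T_m\setminus\{1\}$.

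On $E$, under $f$ as well as $f'$, each noise pair in generation $i\le m$ equals
$$\pm Y(2\gamma^2-1)(2\gamma)^{-i}\,(1,\varsigma)+O(1).$$
The vector $(1,\varsigma)$ is an eigenvector of the noise covariance, with eigenvalue $\sigma^2(1+|\varrho|)$. Hence
$$-\log\int_E\min(g,g')\le\sum_{i=1}^m2^{i-1}\frac{Y^2(2\gamma^2-1)^2(2\gamma)^{-2i}}{\sigma^2(1+|\varrho|)}+CY\le\frac{Y^2}{2V}+CY .$$

On $E$ we have $|X_k|\ge\gamma^{m-n}y_n-1$ for $k\in\mathbb G_m$, so these traits lie outside $\mathcal D$. Given $\mathcal F_m$, each $X_k$ with $m<r_k\le n$ is the sum of a constant of modulus at least $y_n-1$, a centred Gaussian variable of variance at most $\sigma_\infty^2$, and a bounded term.

Let $\mathcal D'$ be the set of points within distance $1$ of $\mathcal D$. The supremum on $\mathcal D$ of a Gaussian density of variance $\sigma^2$ is at most $C$ times its integral over $\mathcal D'$. Conditioning first on the mother of $k$, we get
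$$\mathbb P_f(X_k\in I_{\delta_n}\mid\mathcal F_m)\le C|I_{\delta_n}|\,\mathbb P_f(X_k\in\mathcal D'\mid\mathcal F_m)\le|I_{\delta_n}|\,e^{-\Delta'n+o(n)}.$$
Lemma 12 thus applies with $\delta_n^2U\le\gamma^{-2n}e^{(\Delta-\Delta')n+o(n)}=o(\gamma^{-2n})$. It gives
$$\liminf_{n\to\infty}\frac{\gamma^{2n}}n\log\mathcal R_n(\delta_n)\ge-\frac{\sigma_\infty^2\Delta'}{V\,(1-(2\gamma^2)^{-m})^2}.$$
Let $m\to\infty$ and $\Delta'\downarrow\Delta$. ∎

### 3.5. Proof of Theorem 9

Put $P(q)=\log_2(\gamma_0^{-q}+\gamma_1^{-q})$, which is at least $1$ for $q\ge0$. Let $\rho_*>0$ be the minimum in the statement, attained at $q\in(0,\lambda]$. For $\rho>0$, write $R=2^{\rho n}$.

**Step 1. Lower bound.** Let $f$ be given by (8), and let $\Lambda(y)=(B+|y|)^{-q}$. We claim that for every $\zeta>0$ and $B$ large enough,
$$\mathbb E_{f,y}\big[\Lambda(X_2)+\Lambda(X_3)\big]\le2^{P(q)+\zeta}\Lambda(y),\qquad y\in\mathbb R. \tag{17}$$

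Fix $\xi\in(0,1)$ and $z\in\mathbb R$, and let $\varepsilon$ be one coordinate of the noise. If $|\varepsilon|\le\xi(B+|z|)$, then $\Lambda(z+\varepsilon)\le(1-\xi)^{-q}\Lambda(z)$. Otherwise, the density of $\varepsilon$ is at most $C_\xi(B+|z|)^{-q}(B+|z+\varepsilon|)^{q-\lambda}$. Thus
$$\mathbb E\Lambda(z+\varepsilon)\le\big((1-\xi)^{-q}+C_\xi B^{1-\lambda}\big)\Lambda(z).$$
For both types, $\Lambda(f_\iota(y))\le(1+C/B)\Lambda(\gamma_\iota y)$. Finally, with $s=|y|/(B+|y|)$, convexity in $s$ gives
$$\frac{\Lambda(\gamma_0y)+\Lambda(\gamma_1y)}{\Lambda(y)}=(1-s+\gamma_0s)^{-q}+(1-s+\gamma_1s)^{-q}\le\max\{2,2^{P(q)}\}=2^{P(q)}.$$
Taking $\xi$ small and then $B$ large proves (17).

Given $X_k$, a daughter of $k$ lies in $I_{\delta_n}$ with probability at most $C|I_{\delta_n}|\Lambda(X_k)$. Let $\rho>\rho_*$, $m=1$ and $E=\{X_2,X_3\in[R,2R]\}$. By (17), Lemma 12 applies with
$$\delta_n^2U\le2^{(P(q)+\zeta-\eta-q\rho)n+o(n)},$$
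which tends to $0$ if $\zeta$ is small. Since $\int_E\min(g,g')\ge cR^{-2(\lambda-1)}$, we get $\mathcal R_n(\delta_n)\ge cR^{-2(\lambda-1)}$. Let $\rho\downarrow\rho_*$.

**Step 2. One subtree.** Let $0<\rho<\rho_*$, and put $p=\gamma_1^{-q}/(\gamma_0^{-q}+\gamma_1^{-q})\in(0,1/2]$. Then $P(q)=H(p)+q\chi(p)$, and the derivative of $(P(q)-\eta)/q$ is $(\eta-H(p))/q^2$. At the minimum, therefore, either $H(p)=\eta$, or $q=\lambda$ and $H(p)\ge\eta$. In both cases
$$\rho_*=\chi(p)+(H(p)-\eta)/\lambda.$$
After moving $p$ slightly towards $1/2$ if $H(p)=\eta$, we can thus fix $0<\zeta<\chi(1/2)/2$ such that
$$H(p)-\eta>\lambda\rho',\qquad\text{where }\rho'=(\rho-\chi(p))_++\zeta. \tag{18}$$

Fix $m\ge1$, and start the process from a point $y$ with $|y|\le C_mR$. Apply Lemma 13 at depth $n'=n-m-1$, with $J=\lfloor pn'\rfloor$. There are $2^{nH(p)+o(n)}$ typical lineages. They satisfy $\pi_u\le2^{-n'\chi(p)}$ and $\sum_i\pi_u/\pi_{u_i}\le C$.

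By Chebyshev's inequality, the expected proportion of them with $\max_{i\ge1}|\varepsilon_{u_i}|>2^{\zeta n}$ is at most $Cn2^{-2\zeta n}$. By Markov's inequality and (4), with probability at least $1-2^{-\zeta n}$, half of them satisfy $|X_u|\le C2^{\rho'n}$. For each of these, $X_{2u}$ lies in a given interval $I\subset\mathcal D$ with conditional probability at least $c|I|2^{-\lambda\rho'n}$.

If $\tau\le1$ and $\tau|I|\ge c\delta_n^{2+1/\beta}$, then (18) gives, for large $n$ and all $f\in\mathcal C$,
$$\mathbb E_{f,y}\,e^{-\tau Z_{n-m}(I)}\le2^{-\zeta n}+\exp\big(-2^{(H(p)-\eta-\lambda\rho')n+o(n)}\big)\le2^{1-\zeta n}. \tag{19}$$

**Step 3. Upper bound.** The probability that two of the $|\varepsilon_v|$, $v\in\mathbb T_m\setminus\{1\}$, exceed $R$ is at most $C_mR^{-2(\lambda-1)}$. If at most one does, then at least $2^{m-1}$ individuals of $\mathbb G_m$ satisfy $|X_k|\le C_mR$, by (4). Their subtrees are conditionally independent, so (19) yields
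$$\Phi_n\big(c\delta_n^{2+1/\beta}\big)\le C_mR^{-2(\lambda-1)}+\big(2^{1-\zeta n}\big)^{2^{m-1}}.$$
Since $\zeta$ does not depend on $m$, the second term is negligible for large $m$. Use (6) and let $\rho\uparrow\rho_*$. ∎

## 4. Appendix

*Proof of Lemma 11.* Fix a scale $j$ and condition on $\mathcal F_n$. The $Y_i$ involve distinct mothers, so they are independent. The interpolation nodes are at least $h$ apart and within $(2d+1)h$ of $x$. Hence the Lagrange weights are bounded by $(2d+1)^d$. Interpolation reproduces the Taylor polynomial of $f_\iota$ at $x$, so
$$\big|\mathbb E_f[Y_i\mid\mathcal F_n]-f_\iota(x)\big|\le Ch^\beta=C2^{-j},\qquad \mathbb E_f[Y_i^2\mid\mathcal F_n]\le C .$$
Truncation at $2^j$ changes the mean by at most $C2^{-j}$. By Bernstein's inequality, the truncated average differs from its conditional mean by more than $2^{-j}$ with probability at most $2\exp(-c_0Z4^{-j})$. So for $C_0$ large,
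$$\mathbb P_f(f_\iota(x)\notin B_j)\le2\,\mathbb E_fe^{-c_04^{-j}Z}\le2(d+1)\,\Phi_n\big(c_02^{-j(2+1/\beta)}\big),$$
the case $Z=0$ being trivial. If $f_\iota(x)\in B_i$ for all $j_0\le i\le j$, then both $f_\iota(x)$ and $\widetilde f_n$ belong to $B_j$. A union bound finishes the proof. ∎

*Proof of Lemma 12.* Since $f'_\iota(x)-f_\iota(x)=3\delta$, the two error probabilities sum to at least $\int\min(d\mathbb P_f,d\mathbb P_{f'})$, where the laws are restricted to $\mathcal F_{n+1}$. Let $Q,Q'$ be their conditional laws given $\mathcal F_m$. The last integral is at least
$$\int_E\min(g,g')\Big(\int\min(dQ,dQ')\Big).$$
The Bretagnolle–Huber inequality [21, Lemma 2.6] states that $\int\min(dQ,dQ')\ge\frac12e^{-\mathrm{KL}(Q,Q')}$. By the chain rule and Assumption 4, each mother $k\in\mathbb T_n\setminus\mathbb T_{m-1}$ contributes at most $C\delta^2\,\mathbb P_f(X_k\in I_\delta\mid\mathcal F_m)$ to this divergence. So $\mathrm{KL}(Q,Q')\le C\delta^2U$ on $E$. ∎

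*Proof of Lemma 13.* The bounds on $|S|$ are the standard entropy bounds for binomial coefficients. Let $u$ be uniform in $S$, and let $\xi\in(0,1/2)$.

We first check that $\mathbb P(|j(u)-pn|>\xi n)\to0$ uniformly in $J$. If $J\ge n/2$, this follows from $|S|\ge2^{n-1}$ and the law of large numbers. If $J<n/2$, the probability vanishes when $p\le\xi$. Otherwise, by concavity of $H$, it is at most
$$(n+1)2^{-n(H(p)-H(p-\xi))}\le(n+1)2^{-n(1-H(1/2-\xi))}.$$

Given $j(u)$, the types along the lineage are drawn without replacement. By Hoeffding's inequality [16], the number of ones among the first $i$ types differs from $i\,j(u)/n$ by more than $\xi i+M$ with probability at most $2e^{-2\xi^2i-4\xi M}$. The same holds for the last $i$ types. Take $M$ large and sum over $i$. For large $n$, with probability at least $1/2$, both counts are then within $2\xi i+M$ of $pi$, for every $i$. As $\chi$ is affine, this gives the two bounds on products of slopes when $\xi$ is small.

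Finally, all $v\in\mathbb G_i$ with the same value of $j(v)$ have the same weight, and the weights sum to $1$ on $\mathbb G_i$. Hence, for $i\ge1$,
$$w_{u_i}\le\binom{i}{j(u_i)}^{-1}\le(i+1)\,2^{-iH(j(u_i)/i)}.$$
For $i\ge M/\xi$ we have $|j(u_i)/i-p|\le3\xi$. Uniform continuity of $H$ then gives the bound on $w_{u_i}$ when $\xi$ is small. Smaller values of $i$ are absorbed in $C$. ∎
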